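# SHARP CONVERGENCE ORDERS OF A SMOOTHING LEVENBERG-MARQUARDT METHOD FOR ABSOLUTE VALUE EQUATIONS ASSOCIATED WITH SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Levenberg-Marquardt method of Miao, Yao, Yang and Chen for $Ax-|x|=b$ over products of second-order cones, with $\sigma_{\min}(A)>1$. The method uses $p$-norm smoothing and a damping exponent $\gamma\in[1,2]$, and was stated to converge quadratically. For $\gamma=1$ we prove that no run converges Q-quadratically to a degenerate solution, and that for $p<2$ none does so on any problem. For $\gamma<2$, the worst R-order among convergent runs with finitely many line searches is exactly $(1+\sqrt{1+4\gamma})/2$. For $\gamma=1$ and generic problems whose solution has exactly one zero spectral value, the order is governed by a one-dimensional map that becomes chaotic as $p$ grows. When $p=2$, an open set of starting data gives R-order $\sqrt3$. For every $p>3$, a whole interval of R-orders occurs, and some runs have no exact R-order. A scalar equation shows that the threshold $3$ is sharp.

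*2020 Mathematics Subject Classification.* 65K10, 90C33, 37E05.

*Key words and phrases.* Second-order cone, absolute value equations, Levenberg-Marquardt algorithm, order of convergence.

## 1. Introduction

The absolute value equation

$$Ax-|x|=b \tag{1}$$

has been studied widely since the work of Rohn [19] and of Mangasarian and Meyer [10]; see the survey [5]. When $|x|$ is taken in the Jordan algebra of a product of second-order cones, (1) is called the SOCAVE. It has been solved by a generalized Newton method [6] and by smoothing Newton methods [11, 13]. Quadratically convergent smoothing Newton methods are available under the condition $\sigma_{\min}(A)>1$ [1, 11], which we assume throughout.

Following the work of Iqbal, Iqbal and Arif [7] on the componentwise equation, Miao, Yao, Yang and Chen [12] proposed a Levenberg-Marquardt method for the SOCAVE. It replaces $|\lambda|$ by $(\rho^p+|\lambda|^p)^{1/p}$. After each full step it multiplies $\rho$ by roughly the $\gamma$-th power of the previous residual. Remark 1(b) of [12] asserts quadratic convergence by analogy with Yamashita and Fukushima [21] and Fan and Yuan [4]. Those results concern a fixed smooth equation. Here the equation changes with $\rho$, and $\rho$ lags one step behind the residual.

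We determine what this lag costs. Call the solution *degenerate* if one of its spectral values is zero, and put

$$t_{\rm n}=\frac{1+\sqrt{1+4\gamma p}}2,\qquad t_{\rm d}=\frac{2-p+\sqrt{p^2+4\gamma p}}2,\qquad t_{\rm w}=\frac{1+\sqrt{1+4\gamma}}2 .$$

Our results concern infinite runs that converge to the solution.

- **Ceilings.** No run has Q-order above $t_{\rm n}$ at a nondegenerate solution if $\gamma p<2$, or above $t_{\rm d}$ at a degenerate solution if $\gamma<1+1/p$. Both bounds are attained (Theorems 3.3 and 4.3).
- **Worst case.** Every run with finitely many line searches has R-order at least $t_{\rm w}$. For $\gamma<2$ and every $p>1$, a four-dimensional example attains this bound (Theorems 3.4 and 4.3). For $\gamma=1$, the value tested in [12], it is the golden ratio.
- **Chaos.** Let $\gamma=1$ and $p>3$. On a generic problem whose solution has exactly one zero spectral value, every number in some interval is the R-order of a run. On a scalar problem of this kind, only one R-order occurs for $p\le2$ and exactly two for $2<p\le3$ (Theorems 5.1 and 5.2).

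Reading an order from recurrences for logarithms of errors is classical; see [15, 20], and [2, 16] for the notions of order. In our case the recurrence is piecewise linear and switches between its pieces indefinitely. We analyze it with the interval covering argument of Li and Yorke [9]. The loss of stability at $p=3$ resembles the border-collision phenomena of Nusse and Yorke [14]. Ergodic behavior of *linear* convergence rates is studied in [17]. Other rules for the smoothing parameter, such as that of [18], are not subject to our lower bounds. To our knowledge, the order of the method of [12] has not been determined before.

Norms are Euclidean. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ when also $g\lesssim f$. Constants may depend on the problem and on the parameters.

Section 2 collects background. Section 3 gives bounds valid for every run, Section 4 shows that they are attained, and Section 5 treats cycles and chaos.

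## 2. Preliminaries

Let $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_l}\subset\mathbb R^n$. A block $(x_1,x_2)\in\mathbb R\times\mathbb R^{n_j-1}$ has spectral values $x_1\mp\|x_2\|$ and spectral vectors $\frac12(1,\mp x_2/\|x_2\|)$. If $x_2=0$, any unit vector replaces $x_2/\|x_2\|$. A one-dimensional block has one spectral value, its entry, with spectral vector $1$. Listing all blocks together, we write

$$x=\sum_i\lambda_i(x)u_i(x),\qquad |x|=\sum_i|\lambda_i(x)|u_i(x),\qquad \underline\lambda(x)=\min_i|\lambda_i(x)|.$$

For $p>1$ and $\rho\ge0$, let $\phi(\lambda)=(\rho^p+|\lambda|^p)^{1/p}$ and

$$\Phi(x,\rho)=\sum_i\phi(\lambda_i(x))u_i(x),\qquad H(x,\rho)=Ax-\Phi(x,\rho)-b,\qquad F=H(\cdot,0).$$

We use the Jacobian formula of [3], reproduced in [12, (6)]. For $\rho>0$, the map $\Phi(\cdot,\rho)$ is $C^1$, and its Jacobian $\Phi'$ is symmetric and block diagonal. In each block, $u_i$ is an eigenvector with eigenvalue $\phi'(\lambda_i)$. On the orthogonal complement of the $u_i$, the eigenvalue is the mean $\bar\phi$ of $\phi'$ between the two spectral values. The same formula holds for $\rho=0$ wherever $\underline\lambda(x)>0$.

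Consequently $\|\Phi'\|\le1$, and $J=A-\Phi'$ and its inverse are uniformly bounded. Equation (1) has a unique solution $x^*$ by the contraction principle. We record three further facts.

**(F1)** $\Phi$ is Lipschitz in $\rho$ with constant $L=\sqrt l$.

**(F2)** A block of $\Phi$ is analytic in $(x,\rho^p)$ near any point where that block has no zero spectral value. When $x_2=0$, this holds because the first component and $\bar\phi$ are even analytic functions of $\|x_2\|$.

**(F3)** $\Phi'(x,\rho)=\Phi'(x/\rho,1)$, and $\Phi'(\cdot,1)$ is uniformly continuous. Indeed, its eigenvalues are uniformly continuous. They nearly coincide when $\|x_2\|$ is small, and the eigenspaces are Lipschitz where $\|x_2\|$ is bounded below.

Put $z=x-x^*$, $\varepsilon=\|z\|$ and $r=\|H(x,\rho)\|$. Let $\kappa=1$ if $x^*$ is degenerate, and $\kappa=p$ otherwise. For small $\rho$,

$$\|H(x,\rho)-H(x^*,\rho)\|\asymp\varepsilon,\qquad \|H(x^*,\rho)\|\asymp\rho^\kappa. \tag{2}$$

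Thus $r+\rho^\kappa\asymp\varepsilon+\rho^\kappa$, and $r\asymp\varepsilon$ if $\rho^\kappa=o(\varepsilon)$. The effect of smoothing on a step will be measured by

$$B=\Phi-\Phi'x=\sum_i\frac{\rho^p\,u_i(x)}{\phi(\lambda_i(x))^{p-1}},\qquad \|B\|\asymp\theta:=\frac{\rho^p}{(\rho+\underline\lambda(x))^{p-1}}\lesssim\rho^\kappa . \tag{3}$$

For a sequence $\varepsilon_k\to0$, let $E_k=-\log\varepsilon_k$. Its *Q-order* is the supremum of those $t$ for which $\varepsilon_{k+1}\le\varepsilon_k^t$ eventually. Its *R-order* is $\liminf E_k^{1/k}$. It has *exact Q-order* $t$ if $E_{k+1}/E_k\to t$, and *exact R-order* $t$ if $E_k^{1/k}\to t$. The former implies the latter. It is *R-quadratic* if $E_k\gtrsim2^k$ eventually.

## 3. Levenberg-Marquardt method: bounds for every run

We state Algorithm 3.1 of [12], writing its iterate $w_k=x_k(\rho_k)$ as a pair $(x_k,\rho_k)$.

**Algorithm.** Choose $x_0$, $\rho_0>0$, $\beta,\varrho\in(0,1)$, $\gamma\in[1,2]$ and $\sigma\in(0,\frac12)$.

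**Step 1.** Stop if $r_k=0$. Otherwise set $\mu_k=r_k^\gamma$ and $d_k=-(J_k^TJ_k+\mu_kI)^{-1}J_k^TH(x_k,\rho_k)$.

**Step 2 (full step).** If $\|H(x_k+d_k,\rho_k)\|\le\varrho r_k$, set $x_{k+1}=x_k+d_k$ and $\rho_{k+1}=\mu_k\rho_k/(1+\mu_k)$.

**Step 3 (line search).** Otherwise, with $\Psi=\frac12\|H(\cdot,\rho_k)\|^2$, take the largest $\alpha_k\in\{1,\beta,\beta^2,\dots\}$ such that $\Psi(x_k+\alpha_kd_k)\le\Psi(x_k)+\sigma\alpha_k\nabla\Psi(x_k)^Td_k$. Set $x_{k+1}=x_k+\alpha_kd_k$ and $\rho_{k+1}=\alpha_k\rho_k$.

A *run* means an infinite sequence generated in this way with $x_k\to x^*$.

Along every run, $\rho_k\to0$. Suppose instead that $\rho_k\to\bar\rho>0$. Since $\mu_k$ is bounded, all late steps are line searches with $\alpha_k=1$. Then $d_k\to0$, so $H(x^*,\bar\rho)=0$. This is impossible because $\Phi(x^*,\bar\rho)\ne|x^*|$.

**Lemma 3.1.** *There are $c,C>0$ such that, for $(x,\rho)$ near $(x^*,0)$ with $\rho>0$,*

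$$c\theta-C\varepsilon^2\le\|z+d\|\le C(\theta+\varepsilon^2). \tag{4}$$

*If $x^*$ is degenerate, then $z+d=J^{-1}B+O(\varepsilon^2)+o(\theta)$.*

*Proof.* Direct computation gives

$$z+d=(J^TJ+\mu I)^{-1}\big(\mu z+J^T(Jz-H)\big),\qquad Jz-H=B+D, \tag{5}$$

where $D=D(x,\rho)=\Phi'(x,\rho)x^*-|x^*|$.

Suppose $x^*$ is nondegenerate. Then $\theta\asymp\rho^p$, and (F2) gives $Jz-H=-H(x^*,\rho)+O(\varepsilon^2)$. Also $\mu\varepsilon\lesssim\varepsilon^2+\varepsilon\rho^p$. Now (2) and (5) give (4).

Suppose $x^*$ is degenerate. We estimate $D$ block by block.

- On a zero block of $x^*$, we have $D=0$.
- On a block with no zero spectral value, (F2) and the homogeneity of $|\cdot|$ give $D=O(\varepsilon^2+\rho^p)$.
- On a block with $\lambda_1(x^*)=0<\lambda_2(x^*)$, we have $D=(\Phi'-I)x^*$. The components of $x^*$ along $u_1(x)$, along $u_2(x)$ and in their complement are $O(\varepsilon^2)$, $O(1)$ and $O(\varepsilon)$. The corresponding eigenvalues of $\Phi'-I$ are $O(1)$, $O(\rho^p)$ and $O(\rho+\varepsilon)$. The case $\lambda_1(x^*)<0=\lambda_2(x^*)$ is symmetric.

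Hence both $D$ and $\mu z$ are $O(\varepsilon^2+\varepsilon\rho+\rho^p)$. Since $\underline\lambda(x)\lesssim\varepsilon$, we have $\theta\gtrsim\rho^p(\rho+\varepsilon)^{1-p}$. Therefore $\rho^p=o(\theta)$. Separating the cases $\rho\le\varepsilon$ and $\rho>\varepsilon$ also gives $\varepsilon\rho=O(\varepsilon^2)+o(\theta)$. Both assertions now follow from (3) and (5). □

**Lemma 3.2.** *Near $(x^*,0)$ the following hold.*

*(a) The step is full if $\rho^\kappa/\varepsilon$ is sufficiently small.*

*(b) Every step is full if $x^*$ is nondegenerate or $\sigma_{\min}(A)>1+2/\varrho$.*

*(c) The step sizes in Step 3 are bounded away from zero.*

*Proof.* By (2)–(4), $\|H(x+d,\rho)\|\lesssim\varepsilon^2+\rho^\kappa$. This proves (a).

Next, $H+Jd=\mu(JJ^T+\mu I)^{-1}H=O(\mu r)$ and $\|d\|\le r/(\sigma_{\min}(A)-1)$. The remainder $H(x+d,\rho)-H-Jd$ has norm at most $2\|d\|$. It is $O(\|d\|^2)$ when $x^*$ is nondegenerate. This proves (b).

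In Step 3, parts (a) and (b) give $\varepsilon\lesssim\rho$, so $\|d\|\lesssim\rho$. By (F3), $H(x+\alpha d,\rho)=(1-\alpha)H+o(\alpha r)$ uniformly as $\alpha,\mu\to0$. Thus $\|H(x+\alpha d,\rho)\|^2\le(1-\alpha)r^2$ for all $\alpha$ below a fixed positive constant. Since $\nabla\Psi^Td\ge-r^2$ and $\sigma<\frac12$, these $\alpha$ pass the test. □

**Theorem 3.3.** *If $x^*$ is nondegenerate and $\gamma p<2$, every run has Q-order at most $t_{\rm n}<2$. If $x^*$ is degenerate and $\gamma<1+1/p$, every run has Q-order at most $t_{\rm d}<2$.*

*Proof.* Put $s=0$ in the first case and $s=p-1$ in the second. The claimed bound $t$ is the positive root of $(t-1)(t+s)=\gamma p$, and the hypothesis says that $t<2$. Suppose that $\varepsilon_{k+1}\le\varepsilon_k^\tau$ eventually, where $t<\tau<2$.

We first exclude line searches at large $k$. At such a step, Lemma 3.2 gives $\kappa=1$ and $\varepsilon_k\lesssim\rho_k\lesssim\rho_{k+1}$. Hence $\varepsilon_{k+1}=o(\rho_{k+1})$, and (2) gives $\|d_{k+1}\|\asymp r_{k+1}\asymp\rho_{k+1}$. By Lemma 3.2(c), $\|x_{k+2}-x_{k+1}\|\gtrsim\rho_{k+1}$. This contradicts $\|x_{k+2}-x_{k+1}\|\le2\varepsilon_{k+1}$.

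All late steps are therefore full, and (4) gives $\theta_k\lesssim\varepsilon_k^\tau$. It follows that $\rho_k^\kappa=o(\varepsilon_k)$, and hence that $r_k\asymp\varepsilon_k$ and $\theta_k\gtrsim\rho_k^p\varepsilon_k^{-s}$. With $R_k=-\log\rho_k$ we obtain

$$pR_k\ge(\tau+s)E_k-O(1),\qquad R_{k+1}=R_k+\gamma E_k+O(1).$$

Since $E_{k+1}\ge\tau E_k$, summing the second relation gives $R_k\le\gamma E_k/(\tau-1)+O(k)$. Dividing by $E_k$, which grows geometrically, yields $(\tau-1)(\tau+s)\le\gamma p$. This contradicts $\tau>t$. □

**Theorem 3.4.** *Let $t=t_{\rm w}$ if $x^*$ is degenerate, and $t=\min\{2,t_{\rm n}\}$ otherwise. Let $j(k)$ be the number of full steps before iteration $k$. Every run has constants $c,C>0$ such that*

$$\varepsilon_k\le C\exp(-c\,t^{j(k)}).$$

*In particular, the R-order is at least $t$ if there are finitely many line searches. This is automatic under either condition of Lemma 3.2(b).*

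*Proof.* Set $N_k=r_k+L\rho_k^\kappa$ and $V_k=\max\{N_k,\rho_k^{\kappa/t}\}$. Then $\varepsilon_k\lesssim V_k\to0$. Let $k$ be large.

At a line search, $\kappa=1$ and $\|H(x_{k+1},\rho_k)\|\le r_k$. By (F1), $N_{k+1}\le N_k$, so $V_{k+1}\le V_k$.

At a full step, (2)–(4) give $N_{k+1}\lesssim N_k^2+\rho_k^\kappa\lesssim V_k^t$. Moreover,

$$\rho_{k+1}^\kappa\le\rho_k^\kappa N_k^{\gamma\kappa}\le V_k^{t+\gamma\kappa}\le V_k^{t^2}.$$

Thus $V_{k+1}\lesssim V_k^t$. Iterating proves the theorem. □

## 4. Attainment of the bounds

We work in three settings. Each has a pair $(P,s)$ and a set of *admissible* nonzero errors $z$. They are chosen so that $\theta\asymp\rho^P\varepsilon^{-s}$ for small admissible $z$ and $\rho=o(\varepsilon)$; in setting (N) no relation between $\rho$ and $\varepsilon$ is needed.

**Setting (N).** The solution is nondegenerate, $(P,s)=(p,0)$, and every $z\neq0$ is admissible.

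**Setting (W).** Take $\mathcal K=\mathcal K^1\times\mathcal K^3$, $b=0$, any $a>1$, and

$$A(\xi_1;\xi_2,\xi_3,\xi_4)=a(\xi_3;\xi_4,\xi_1,\xi_2).$$

All singular values of $A$ equal $a$, and $x^*=0$. Let $\mathcal V=\{\xi_1=\xi_2=0\}$. For $x\in\mathcal V$,

$$\Phi(x,\rho)=(\rho;\phi(\|x\|),0,0)\in\mathcal V^\perp .$$

Since $\phi'$ is odd, $\Phi'(x,\rho)$ maps $\mathcal V$ into $\mathcal V^\perp$ and $\mathcal V^\perp$ into $\mathcal V$. The same is true of $A$, and hence of $J$ and $J^T$. As $H\in\mathcal V^\perp$, we get $d\in\mathcal V$. So $\mathcal V$ is invariant, and on it $\underline\lambda=0$ and $\theta=\rho$. We take $(P,s)=(1,0)$ and call the nonzero elements of $\mathcal V$ admissible.

**Setting (D).** Exactly one spectral value $\lambda(x)$ vanishes at $x^*$, and $(P,s)=(p,p-1)$. For a single cone with $n\ge2$, this means that $x^*$ is a nonzero boundary point of $\mathcal K^n$ or $-\mathcal K^n$.

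Let $u$ be the corresponding spectral vector of $x^*$, scaled to length one. Then $\nabla\lambda(x^*)$ is a positive multiple of $u$. Replacing $|\lambda(x)|$ by $\pm\lambda(x)$ in $F$ gives maps $F_\pm$ that are analytic near $x^*$. Define

$$J_\pm=F_\pm'(x^*),\qquad v_\pm=J_\pm^{-1}u,\qquad Q_\pm(z)=\|J_\pm z\|(J_\pm^TJ_\pm)^{-1}z+\tfrac12J_\pm^{-1}F_\pm''(x^*)[z,z].$$

We have $J_-=J_++2uu^T$, and all matrices between $J_+$ and $J_-$ are nonsingular. By the Sherman-Morrison formula, $v_-$ is a positive multiple of $v_+$. Setting (D) includes the assumption

$$u^Tv_\pm\ne0,\qquad u^TQ_\pm(v_\pm)\ne0. \tag{6}$$

This assumption is generic. Fix $x^*$ and put $b=Ax^*-|x^*|$. Since $\|J_\pm v_\pm\|=1$, the quantities in (6) are rational functions of $A$. For $A=aI$ they equal $(a\mp1)^{-1}$ and $(a\mp1)^{-3}$, because $F_\pm$ is affine along $x^*+\mathbb Ru$. Thus (6) holds outside a proper algebraic set of matrices.

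Let $\varsigma=\operatorname{sgn}(u^Tv_+)$. Choose a conical neighborhood $\mathcal C$ of $v_+$ and a constant $c_1>0$ such that, on $\mathcal C$,

$$\varsigma u^Tz\ge2c_1\|z\|,\qquad \|Q_\varsigma(z)\|\asymp\|z\|^2,\qquad |u^TQ_\varsigma(z)|\ge2c_1\|Q_\varsigma(z)\|.$$

We call $z\neq0$ admissible if $|u^Tz|\ge c_1\|z\|$. For small admissible $z$ we have $\underline\lambda(x)\asymp\varepsilon$.

In all three settings, define $y_k$ by $\rho_k^P\varepsilon_k^{-s}=\varepsilon_k^{y_k}$, and put

$$T(y)=\frac{y+s+\gamma P}{\min\{y,2\}}-s .$$

**Lemma 4.1.** *Let $Y\subset(1,2)\cup(2,\infty)$ be compact. Suppose that $y_k\in Y$, that $\varepsilon_k$ is sufficiently small, and that one of the following holds:*

*(i) $y_k<2$ and $z_k$ is admissible;*

*(ii) the setting is (D), $\gamma=1$, $y_k>2$ and $z_k\in\mathcal C$.*

*Then the step is full, $z_{k+1}$ is admissible, and uniformly*

$$E_{k+1}=\min\{y_k,2\}E_k+O(1),\qquad y_{k+1}=T(y_k)+O(1/E_k). \tag{7}$$

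*In case (i) of setting (D), moreover, $z_{k+1}\in\mathcal C$.*

*Proof.* We drop the index $k$. Since $y$ is bounded away from $1$, we have $\rho^\kappa=o(\varepsilon)$. So the step is full, $r\asymp\varepsilon$ and $\theta\asymp\varepsilon^y$. In setting (D), also $\rho=o(|\lambda(x)|)$. Hence $J=J_\pm+o(1)$, with the sign of $u^Tz$.

In case (i), $\varepsilon^2=o(\theta)$, and (4) gives $\|z+d\|\asymp\theta$. Admissibility is clear in (N) and (W). In (D), formula (3) gives $B/\|B\|\to u$. By Lemma 3.1, $z+d=\|B\|(v_\pm+o(1))\in\mathcal C$.

In case (ii), $B=o(\varepsilon^2)$. We compare $D(x,\rho)$ with $D(x,0)$ using the block decomposition in Lemma 3.1. On a boundary block, the three eigenvalues change by $o(1)$, $O(\rho^p)$ and $O(\rho)$. On the other blocks, $D$ changes by $O(\rho^p)$. Thus

$$D(x,\rho)-D(x,0)=o(\varepsilon^2)+O(\rho^p+\varepsilon\rho)=o(\varepsilon^2).$$

Furthermore,

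$$D(x,0)=F_\varsigma'(x)z-F_\varsigma(x)=\tfrac12F_\varsigma''(x^*)[z,z]+O(\varepsilon^3),\qquad \mu=\|J_\varsigma z\|+o(\varepsilon).$$

By (5), $z+d=Q_\varsigma(z)+o(\varepsilon^2)$. This vector is admissible and has norm $\asymp\varepsilon^2$.

This proves the first relation in (7). The second follows from $R_{k+1}=R_k+\gamma E_k+O(1)$ and $PR_k=(y_k+s)E_k$. □

Call an orbit $\bar y_{k+1}=T(\bar y_k)$ *allowed* if:

- it lies in a compact subset of $(1,2)\cup(2,\infty)$, and $\bar y_0<2$;
- terms above $2$ occur only in setting (D) with $\gamma=1$, and never twice in succession.

Suppose $z_0$ is small and admissible. Then Lemma 4.1 applies inductively for as long as $y_k$ stays near an allowed orbit. During that time, $E_k\ge\xi^{-k}E_0$ for a fixed $\xi<1$.

Below, an *open set of starting data* is a nonempty open set of pairs $(x_0,\rho_0)$ with $(x^*,0)$ in its closure. In setting (W), openness is relative to $\mathcal V\times\mathbb R$.

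**Lemma 4.2.** *Let $(\bar y_k)$ be an allowed orbit.*

*(a) Suppose that $\bar y_m=\bar y_0$ and that $T^m$ is $1$-Lipschitz near $\bar y_0$, for some $m\ge1$. For every small $\delta>0$, an open set of starting data gives runs with $|y_k-\bar y_k|<\delta$ for all $k$. If $|(T^m)'(\bar y_0)|<1$, these runs satisfy $y_k-\bar y_k\to0$.*

*(b) Suppose that the products $\pi_{k,m}=\prod_{i=k}^{m-1}|T'(\bar y_i)|^{-1}$, $k\le m$, are bounded. For every sufficiently small admissible $z_0$, some $\rho_0$ gives a run with $y_k-\bar y_k\to0$. The required smallness depends on the orbit only through a compact set containing it and the bound on $\pi_{k,m}$.*

*Proof.* (a) By (7),

$$|y_{(j+1)m}-\bar y_0|\le|y_{jm}-\bar y_0|+O(\xi^{jm}/E_0).$$

The error terms sum to $O(1/E_0)$. It therefore suffices to take $z_0$ small and in the interior of the admissible set, and $y_0$ close to $\bar y_0$. In the last case, the first term on the right carries a fixed factor less than one, which gives convergence.

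(b) Put $a_k=\delta\sum_{m\ge k}\xi^m\pi_{k,m}$ and $I_k=[\bar y_k-a_k,\bar y_k+a_k]$. Then

$$a_k\asymp\delta\xi^k,\qquad |T'(\bar y_k)|a_k=a_{k+1}+\delta\xi^k|T'(\bar y_k)|.$$

Choose $\delta$ small and then $E_0$ large. The last term then exceeds the sum of the Taylor error $O(a_k^2)$ and the error $O(\xi^k/E_0)$ in (7). So when $y_k$ is at the two endpoints of $I_k$, the values of $y_{k+1}$ lie on opposite sides of $I_{k+1}$.

Fix $x_0$. As long as the steps are full, $y_k$ is continuous in $\rho_0$. The intermediate value theorem now gives nested compact intervals of values of $\rho_0$. On the $k$-th interval, $y_j\in I_j$ for $j\le k$, and $y_k$ takes every value in $I_k$. A point in their intersection gives the required run. □

We also use an elementary identity. A map $f(y)=a_0+b_0/y$ with $b_0>0$ has fixed points $t>0>t'$, and

$$\frac{f(y)-t}{f(y)-t'}=\frac{t'}t\cdot\frac{y-t}{y-t'},\qquad f'(t)=\frac{t'}t. \tag{8}$$

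Since $t+t'=a_0$, we have $|t'/t|<1$ if $a_0>0$, and $|t'/t|>1$ if $a_0<0$. If $a_0=0$, then $f\circ f$ is the identity.

**Theorem 4.3.**

*(a) In setting (N) with $\gamma p<2$, an open set of starting data gives exact Q-order $t_{\rm n}$.*

*(b) In setting (W) with $\gamma<2$, an open set of starting data gives exact Q-order $t_{\rm w}$, for every $p>1$ and $a>1$.*

*(c) In setting (D) with $\gamma<1+1/p$, some run has exact Q-order $t_{\rm d}$. If $p<2$, this holds on an open set of starting data. If $p=2$, an open set gives exact R-order $t_{\rm d}=\sqrt{1+2\gamma}$.*

*All these runs consist of full steps.*

*Proof.* On $(1,2]$, the map $T$ equals $g(y)=1-s+(s+\gamma P)/y$. Its positive fixed point is $t_{\rm n}$, $t_{\rm w}$ or $t_{\rm d}$, respectively, and lies in $(1,2)$.

If $s<1$, apply (8) and Lemma 4.2(a). If $s\ge1$, then $|g'|\ge1$ at the fixed point, and Lemma 4.2(b) applies. In both cases (7) gives the exact Q-order.

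In setting (D) with $p=2$, we have $g(y)=(1+2\gamma)/y$. Lemma 4.2(a) also applies, with $m=2$. By (7), $E_{k+2}/E_k\to1+2\gamma$. □

**Remark 1.** Theorems 3.4 and 4.3 give two exact criteria. At a nondegenerate solution, all runs are R-quadratic if and only if $\gamma p\ge2$. On the class of all problems with $\sigma_{\min}(A)>1+2/\varrho$, all runs are R-quadratic if and only if $\gamma=2$. In particular, for every $\gamma<2$, Remark 1(b) of [12] fails even in the R-sense.

## 5. Cycles and chaos

In this section the setting is (D) and $\gamma=1$. Then

$$T(y)=\begin{cases}g(y)=2-p+(2p-1)/y,&y\le2,\\ (y+1)/2,&y\ge2.\end{cases}$$

For $p>2$, the fixed point $t_{\rm d}$ is repelling. A step on the first branch followed by a step on the second gives the map

$$h(y)=\frac{3-p}2+\frac{2p-1}{2y}.$$

Its positive fixed point is $t_{\rm c}^2/2$, where

$$t_{\rm c}=\Big(\tfrac12\big(3-p+\sqrt{p^2+10p+1}\big)\Big)^{1/2}.$$

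For $p>2$ we have $h(3/2)>3/2$ and $h(2)<2$. So this fixed point lies in $(3/2,2)$ and belongs to an allowed $2$-cycle of $T$.

We also have $t_{\rm c}<t_{\rm d}$ for $p>2$. Indeed, $t=t_{\rm d}$ satisfies $p=(t-1)^2/(2-t)$, so $t>\sqrt3$. Hence

$$t^4+(p-3)t^2-(4p-2)=t(t-1)(t^2-3)>0,$$

whereas the polynomial on the left vanishes at $t_{\rm c}$.

**Theorem 5.1.** *Consider setting (D) with $\gamma=1$.*

*(a) If $2<p\le3$, an open set of starting data gives exact R-order $t_{\rm c}$.*

*(b) If $p>3$, there are $1<t_-<t_+<2$ such that every sufficiently small admissible $z_0$ has the following two properties. For each $t\in[t_-,t_+]$, some $\rho_0$ gives a run with exact R-order $t$. Some $\rho_0$ gives a run with*

$$\liminf E_k^{1/k}=t_-,\qquad \limsup E_k^{1/k}=t_+ .$$

*For $p>5$ one may take $t_-=t_{\rm c}$ and $t_+=t_{\rm d}$.*

*Proof.* (a) Apply Lemma 4.2(a) to the $2$-cycle. For $p<3$, it is attracting by (8), and $E_{k+2}/E_k\to t_{\rm c}^2$. For $p=3$, we have $h(y)=5/(2y)$ and may take $m=4$. Then $E_{k+4}/E_k\to10=t_{\rm c}^4$, because $4yh(y)=10$.

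(b) We divide the proof into four steps.

*Step 1: two contracting inverse branches.* Let $\chi=2-1/p$ and

$$G_1(y)=\frac{2p-1}{y+p-2},\qquad G_2(y)=G_1(2y-1).$$

These maps are decreasing on $(1,\infty)$, with $G_1(3/2)=2$ and $G_1(2)=G_2(3/2)=\chi$. For $y\in(3/2,2)$ we have $G_1(y)\in(\chi,2)$ and $G_2(y)\in(1,\chi)$. Under $T$,

$$G_1(y)\mapsto y,\qquad G_2(y)\mapsto2y-1\mapsto y. \tag{9}$$

Put $\eta=G_2(\chi)<\chi$ and $\Delta=\eta-3/2$. The inequality $\Delta>0$ is equivalent to $(p-2)(p-3)>0$, so it holds. Hence $G_2$ maps $(3/2,\chi)$ into $(\eta,\chi)\subset(3/2,\chi)$.

Define $f_0=G_2\circ G_2$ and $f_1=G_2\circ G_1\circ G_1$. Both send $3/2$ to $\eta$. On $[3/2,\chi]$,

$$0<f_0'=\Big(\frac{2G_2}{2G_2+p-3}\Big)^2<1,\qquad 0<(G_1\circ G_1)'=\Big(\frac{G_1}{G_1+p-2}\Big)^2<\frac49 .$$

On $[\chi,2]$ we have $|G_2'|\le2(2p-1)/(p+\frac13)^2<1$. Therefore $-\frac49<f_1'<0$ on $[3/2,\chi]$.

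Let $X=[3/2+\Delta/9,\eta]$. These bounds show that $f_0(X)\subset(\eta,\min\{\eta+\Delta,\chi\})$. They also show that $f_1$ maps both $X$ and $f_0(X)$ into $X$. Thus

$$U_0=f_1,\qquad U_1=f_1\circ f_0$$

are contractions of $X$.

By (9), for $y\in X$ the points $U_0(y)$ and $U_1(y)$ begin orbit segments of $T$, of lengths $4$ and $8$, which end at $y$. All these segments lie in one compact subset of $(1,2)\cup(2,\infty)$. None has two consecutive terms above $2$.

For any binary sequence $\omega$, the intervals $U_{\omega_1}\circ\dots\circ U_{\omega_m}(X)$ shrink to a point. Its orbit is allowed, and its products $\pi_{k,m}$ are bounded independently of $\omega$. By Lemma 4.2(b) and (7), there is a run with

$$\frac1k\log E_k-\frac1k\sum_{j<k}\log\min\{\bar y_j,2\}\to0. \tag{10}$$

*Step 2: two different growth rates.* The two branches of $T$ are represented by

$$S_1=\begin{pmatrix}0&1\\2p-1&2-p\end{pmatrix},\qquad S_2=\begin{pmatrix}2&0\\1&1\end{pmatrix}.$$

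That is, on the $i$-th branch, $S_i(1,y)^T=\min\{y,2\}\,(1,T(y))^T$. Let $M_0$ and $M_1$ be the products of these matrices along the segments of $U_0$ and $U_1$.

Consider the periodic orbits of the words $0$, $1$ and $01$, of lengths $4$, $8$ and $12$. Let $\Lambda_0$, $\Lambda_1$ and $\Lambda_{01}$ be the products of $\min\{\bar y_j,2\}$ over them. These numbers are eigenvalues of $M_0$, $M_1$ and $M_1M_0$.

We claim that $\Lambda_0^{1/4}$, $\Lambda_1^{1/8}$ and $\Lambda_{01}^{1/12}$ are not all equal. Otherwise $\Lambda_{01}=\Lambda_0\Lambda_1$. Put $\widehat M_i=M_i/\Lambda_i$, choose $w\neq0$ with $\widehat M_1\widehat M_0w=w$, and set $w'=\widehat M_0w$.

If $w'=w$, then $w$ is a common eigenvector. If $w'\neq w$, then

$$w'-w=(\widehat M_0-I)w=-(\widehat M_1-I)w'$$

spans the range of each singular matrix $\widehat M_i-I$. So it is a common eigenvector.

In either case, the Möbius maps $U_0$ and $U_1$ have a common fixed point $y\in\mathbb R\cup\{\infty\}$. Then $f_0(y)=f_1(y)=y$. Each $G_i$ has two real fixed points, and $G_i\circ G_i$ is not the identity. Hence $G_i\circ G_i$ has no other fixed points.

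It follows first that $G_2(y)=y$, and then that $G_1(y)=y$. Thus $G_1(2y-1)=G_1(y)$, so $y=1$ or $y=\infty$. Neither is fixed by $G_1$. This proves the claim.

*Step 3: concatenation.* We have found two words whose periodic orbits have geometric mean growth $t_-<t_+$, both in $(1,2)$. By taking powers, we may assume that both represent the same number $q$ of steps of $T$.

By contraction, a string of $N$ copies of either word contributes $Nq\log t_\pm+O(1)$ to the sum in (10), whatever follows it. Fix $\vartheta\in[0,1]$. At stage $j=1,2,\dots$, append $\lfloor\vartheta j\rfloor$ copies of the first word and $j-\lfloor\vartheta j\rfloor$ copies of the second. The resulting run has exact R-order $t_-^{\vartheta}t_+^{1-\vartheta}$.

If we instead alternate the two words in strings of $j!$ copies, the lower and upper limits are $t_-$ and $t_+$.

*Step 4: the case $p>5$.* Now $y_*=G_2(2)=(2p-1)/(p+1)$ exceeds $3/2$. Both $G_1$ and $G_2$ map $[y_*,G_1(y_*)]\subset(3/2,2)$ into itself. On this interval,

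$$|G_1'|=\frac{G_1^2}{2p-1}<\frac49,\qquad |G_2'|=\frac{2G_2^2}{2p-1}<\frac89,$$

where the squares are ordinary squares. We may therefore use $G_1$ and $G_2$ in place of $U_0$ and $U_1$. Their fixed points give the growth rates $t_{\rm d}$ and $t_{\rm c}$. □

The next theorem shows that the condition $p>3$ cannot be weakened.

**Theorem 5.2.** *Consider the scalar equation $ax-|x|=0$ with $a>1+2/\varrho$. Let $\gamma=1$ and $1<p\le3$. Every run has an exact R-order. The set of these orders is $\{t_{\rm d}\}$ if $p\le2$, and $\{t_{\rm c},t_{\rm d}\}$ if $2<p\le3$.*

*Proof.* The equation belongs to setting (D), so the listed orders occur by Theorems 4.3 and 5.1. Now take any run. All late steps are full by Lemma 3.2(b), and (5) becomes

$$x_{k+1}=\frac{\mu_kx_k+J_kB_k}{J_k^2+\mu_k},\qquad J_k\in[a-1,a+1],\quad B_k>0 .$$

Suppose that $x_k<0$ for all large $k$. Then $\theta_k\lesssim\mu_k\varepsilon_k\lesssim(\varepsilon_k+\rho_k)\varepsilon_k$, which forces $\rho_k<\varepsilon_k$ eventually. Hence $\varepsilon_{k+1}\lesssim\varepsilon_k^2$, contrary to Theorem 3.3.

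So some late iterate is nonnegative, and all subsequent ones are positive. From then on, $x_{k+1}\asymp\mu_kx_k+\theta_k$. The ratio $\zeta_k=x_k/\rho_k$ satisfies

$$\zeta_{k+1}\gtrsim\zeta_k+(1+\zeta_k)^{1-p}/\mu_k .$$

Since $\mu_k\to0$, the right side tends to infinity. Therefore $r_k\asymp\varepsilon_k$, $y_k>1$ and $\varepsilon_{k+1}\asymp\varepsilon_k^2+\varepsilon_k^{y_k}$ for large $k$.

It follows that $y_{k+1}=T(y_k)+O(y_k/E_k)$. As $T(y)\le\max\{p+1,(y+1)/2\}$ for $y\ge1$, the sequence $y_k$ is bounded. Thus (7) holds.

The set $\Omega$ of limit points of $(y_k)$ is compact, and $T(\Omega)=\Omega$. Since $\min T=3/2$, we have $\min\Omega\ge3/2$. The maximum of $\Omega$ cannot be the image of a point $y\ge2$ of $\Omega$, because $T(y)<y$ there. So

$$\Omega\subset Y:=[3/2,g(3/2)]=[3/2,(p+4)/3].$$

If $p\le2$, then $g(\Omega)=\Omega$. For $p<2$, identity (8) forces $\Omega=\{t_{\rm d}\}$. For $p=2$, we get $E_{k+2}/E_k\to3$.

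Let $2<p\le3$, and put

$$I_1=[3/2,(p+7)/6],\qquad I_2=[2,(p+4)/3],\qquad I=I_1\cup I_2.$$

Then $T(Y)\subset Y$ and $T(I_2)=I_1$. Also $T(I_1)\subset I_2$, because $g((p+7)/6)\ge2$ is equivalent to $(p-2)(p-3)\le0$. The fixed point $t_{\rm d}$ lies in the gap between $I_1$ and $I_2$. By (8), every compact subset of $Y\setminus\{t_{\rm d}\}$ is mapped into $I$ by some iterate of $T$.

If $y_k\to t_{\rm d}$, the run has exact R-order $t_{\rm d}$. Otherwise there is $\delta>0$, with $2\delta<\operatorname{dist}(t_{\rm d},I)$, such that $|y_k-t_{\rm d}|\ge\delta$ infinitely often. For a fixed $N$ and every large such $k$, relation (7) places $y_{k+N}$ within $o(1)$ of $I$. In particular, $|y_{k+N}-t_{\rm d}|\ge\delta$ again. Repeating the argument and using $T(I)\subset I$ gives $\Omega\subset I$.

Consequently $h(\Omega\cap I_1)=\Omega\cap I_1$. For $p<3$, identity (8) shows that $\Omega$ is the $2$-cycle. For $p=3$, the identity $4yh(y)=10$ gives $E_{k+4}/E_k\to10$. In both cases the exact R-order is $t_{\rm c}$. □

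The table evaluates these results for $\gamma=1$ and the six values of $p$ tested in [12]. Interval endpoints are rounded inward.

| $p$ | Guarantee at a nondegenerate solution | Exact R-orders shown to occur in (D) |
|---|---|---|
| 1.1 | R-order $\approx1.662$, sharp | $\approx1.634$ |
| 2 | R-quadratic | $\sqrt3$ |
| 3 | R-quadratic | $10^{1/4}$ and $(\sqrt{21}-1)/2$ |
| 10 | R-quadratic | all of $[1.895,1.916]$ |
| 20 | R-quadratic | all of $[1.939,1.954]$ |
| 80 | R-quadratic | all of $[1.983,1.987]$ |

We close with the limits of these results.

- They are asymptotic statements in exact arithmetic. They neither use nor assert global convergence.
- At a degenerate solution with $\sigma_{\min}(A)\le1+2/\varrho$, Theorem 3.4 counts only full steps. We do not know whether infinitely many line searches can lower the R-order further.
- The example attaining $t_{\rm w}$ has two blocks. We have not determined the worst order for a single cone.
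- For $p>3$, we make no claim about the order obtained from almost every starting point.
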